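# Emergence of communities in heterogeneous signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block models for signed networks obtain balance by planting a given number of communities, whereas balance theory is a rule about triads. We ask whether the rule alone produces communities, and how many. We draw a network uniformly among those with prescribed signed degrees and no triad with exactly two positive edges, where every node has $\lambda$ times as many enemies as friends. For degrees of order $d$ with $\sqrt n\ll d\ll n$, we prove that the network splits into $K$ classes of equal volume, where $K$ minimizes $\log K+\lambda\log\{K/(K-1)\}$. For $d\gg\sqrt{n\log n}$, a second-order count decides whether these classes are communities. They are when the degrees are not too heterogeneous, and the network is then close to a signed block $\beta$-model. With more heterogeneity it is far from every balanced network. We locate this transition exactly for all $\lambda<1.409$ and all integers $\lambda$, among other values.

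**Keywords:** Balance theory, $\beta$-model, hypergraph containers, number of communities, signed networks

## 1 Introduction

Signed networks record friendly and hostile relations, such as trust and distrust among users or alliances and disputes among countries. Their analysis is largely guided by balance theory [Heider, 1946; Cartwright and Harary, 1956]. The weak form of the theory [Davis, 1967] excludes only the triad with two positive edges and one negative edge, called triad B, which is indeed scarce in data [Leskovec et al., 2010]. If every pair of nodes carries a sign, this local rule forces a partition into friendly communities that are hostile to each other. It leaves their number undetermined.

Several statistical models build on this theory [Tang and Zhu, 2025; Chen et al., 2026]. In particular, Wang et al. [2025] apply the equivalence of local and global balance to the most likely sign of each pair. They then propose the signed block $\beta$-model (SBBM), which plants $K$ communities and allows heterogeneous degrees. In an observed network, however, most pairs carry no sign, and the equivalence fails. Empirical studies therefore compare triad counts with those of degree-preserving null models [Gallo et al., 2024]. It does not seem to have been asked what such a null model looks like once triad B is forbidden.

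The closest results concern other forbidden patterns. Ilinca and Kahn [2009] show, in different language, that almost all signed graphs whose triangles are strongly balanced split into two camps. Their graphs are dense and have unconstrained degrees. Sparse triangle-free graphs with enough edges are typically bipartite or nearly so [Łuczak, 2000; Osthus et al., 2003; Jenssen et al., 2023], with an analogue for larger cliques [Balogh et al., 2016]. More recently, DeCamillis and Gao [2026] find the sharp threshold for a random regular triangle-free graph to be bipartite. In all these results the forbidden pattern fixes the number of parts. Triad B is compatible with any number of parts, and also with structures that have no communities.

In this paper, we first show that the prescribed degrees select the number of parts, through the ratio of enemies to friends. The key step is a sharp extremal inequality for networks without triad B. Its extremal structures include the SBBM, but also unbalanced structures with the same first-order entropy. We then count to second order, and find that degree heterogeneity breaks the tie. For moderate heterogeneity, this derives the noise-free SBBM and its value of $K$ from the local rule. All proofs are in the Appendix.

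**Notations.** Let $[n]=\{1,\dots,n\}$, and write $a_n\prec b_n$ for $a_n=o(b_n)$. The letters $c$ and $C$ denote positive constants that may change from line to line. An event holds with high probability (w.h.p.) if its probability tends to one, and $o(\cdot)$ terms in such events are bounded by deterministic sequences.

## 2 Local and global balance

A signed network is a symmetric matrix $A=(a_{ij})\in\{1,-1,0\}^{n\times n}$ with zero diagonal. Let $a_{ij}^\pm=\mathbf 1(a_{ij}=\pm1)$. We also identify $A$ with its set of signed pairs $(ij,\pm)$.

**Definition 1** (Local balance). A signed network is locally balanced if it contains no triad B.

**Definition 2** (Global balance). Given a partition of $[n]$, an edge is frustrated if it is negative and lies within a part, or positive and joins two parts. A signed network is globally balanced if some partition has no frustrated edge.

Global balance implies local balance. A four-cycle with one negative edge shows that the converse is false.

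In the SBBM with membership $\sigma:[n]\to[K]$, pairs are independent. The values $1,-1,0$ have probabilities proportional to $e^{\beta_i^++\beta_j^+},e^{\beta_i^-+\beta_j^-},1$ when $\sigma(i)=\sigma(j)$, and to $e^{\gamma_i^++\gamma_j^+},e^{\gamma_i^-+\gamma_j^-},1$ otherwise. For $K=1$ there are no communities, and the network is uniformly distributed given its positive and negative degrees. We impose local balance on this uniform model.

Fix $\lambda>0$ and $W\ge1$. Let $d_1,\dots,d_n\in[d,Wd]$, where $\log n\prec d\prec n$. Put $V=\sum_id_i$ and $\mu_i=d_i/V$, and call $\mu(S)=\sum_{i\in S}\mu_i$ the volume of $S$. Let $\mathcal G_n$ consist of the signed networks with
$$
\Big|\sum_ja_{ij}^+-d_i\Big|\le2,\qquad \Big|\sum_ja_{ij}^--\lambda d_i\Big|\le2\qquad\text{for all }i.
$$
The tolerance removes divisibility conditions. Let $\mathcal F_n$ be the set of locally balanced members of $\mathcal G_n$. In all results, $A$ is uniform on $\mathcal F_n$.

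We compare $A$ with edge intensities $q=(q_{ij}^+,q_{ij}^-)$ in the cut norm
$$
\|A-q\|_\square=\max_{\pm}\ \max_{S,T\subseteq[n]}\Big|\sum_{i\in S,\,j\in T}(a_{ij}^\pm-q_{ij}^\pm)\Big|.
$$

**Proposition 1.** *If $d\prec\sqrt n$, then w.h.p. $\|A-q\|_\square=o(nd)$ for $q_{ij}^+=d_id_j/V$ and $q_{ij}^-=\lambda d_id_j/V$, and every partition has at least $cnd$ frustrated edges.*

Proposition 1 says that local balance has no macroscopic effect when few pairs of nodes have a common neighbor. We now turn to larger degrees.

## 3 Emergence of the signed block $\beta$-model

Two nodes with a common friend cannot be enemies. This holds if friends always belong to the same class and enemies never do. It also holds if some classes are paired off and find all their friends in each other.

**Definition 3** (Template). A template $\tau=(\sigma,\pi)$ consists of a map $\sigma:[n]\to[K]$, with classes $C_k=\sigma^{-1}(k)$, and a permutation $\pi$ of $[K]$ with $\pi^2=\mathrm{id}$. It allows $(ij,+)$ if $\sigma(j)=\pi(\sigma(i))$, and $(ij,-)$ if $\sigma(i)\ne\sigma(j)$. An edge that is not allowed is a defect.

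A network without defects is locally balanced, because nodes with a common friend lie in the same class. For $\pi=\mathrm{id}$, the defects are exactly the frustrated edges. With $r=\lambda/(K-1)$, define the intensities $q_\tau$ by
$$
q_{ij}^+=\frac{Kd_id_j}{V}\,\mathbf 1\{\sigma(j)=\pi(\sigma(i))\},\qquad
q_{ij}^-=\frac{rKd_id_j}{V}\,\mathbf 1\{\sigma(i)\neq\sigma(j)\}.
$$
For $\pi=\mathrm{id}$ these are, up to a factor $1+o(1)$, the edge probabilities of the SBBM with
$$
\beta_i^+=\log\big(d_i\sqrt{K/V}\big),\qquad \gamma_i^-=\log\big(d_i\sqrt{rK/V}\big),\qquad \beta_i^-=\gamma_i^+=-\infty. \tag{1}
$$

### 3.1 Number of communities

For integers $k\ge2$, let
$$
\psi(k)=\log k+\lambda\log\frac{k}{k-1},\qquad \lambda_k=\frac{\log(1+1/k)}{-\log(1-1/k^2)},
$$
and set $\lambda_1=0$. As a function of a real variable, $\psi$ decreases up to $\lambda+1$ and then increases. Moreover, $\psi(k)<\psi(k+1)$ exactly when $\lambda<\lambda_k$. From now on we assume that $\lambda$ is none of the $\lambda_k$, and let $K$ be the unique minimizer of $\psi$. Equivalently,
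$$
\lambda_{K-1}<\lambda<\lambda_K .
$$
In particular, $K=\lambda+1$ when $\lambda$ is an integer.

**Theorem 1.** *If $\sqrt n\prec d\prec n$, then*
$$
\log\frac{|\mathcal F_n|}{|\mathcal G_n|}=-\{\psi(K)+o(1)\}\frac V2 .
$$
*Moreover, w.h.p. there is a template $\tau$ with $K$ classes, each of volume $1/K+o(1)$, such that $A$ has $o(nd)$ defects and $\|A-q_\tau\|_\square=o(nd)$.*

Theorem 1 gives the number of classes as a function of $\lambda$ alone, although no partition appears in the definition of $\mathcal F_n$. It does not identify $\pi$, since all choices of $\pi$ give the same count to first order.

### 3.2 Effect of degree heterogeneity

The tie is broken by the requirement that a pair of nodes carries at most one edge. Put $u_k=(K/V)\sum_{i\in C_k}d_i^2$, and define
$$
\mathcal E(\tau)=\sum_{i,j}(q_{ij}^++q_{ij}^-)^2=\sum_{k,l}u_ku_l\big[\mathbf 1\{l=\pi(k)\}+r\mathbf 1\{k\ne l\}\big]^2 .
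$$
Call a template even if $|\mu(C_k)-1/K|\le KW/n$ for all $k$, and let $\mathcal E_*$ be the minimum of $\mathcal E$ over even templates. Finally, let
$$
M_0=e^{(1+\lambda)V/2}\prod_i\big(d_i/\sqrt V\big)^{-d_i}\big(d_i\sqrt{\lambda/V}\big)^{-\lambda d_i},\qquad M=M_0\,e^{-\psi(K)V/2}.
$$

**Theorem 2.** *If $\sqrt{n\log n}\prec d\prec n$, then*
$$
|\mathcal F_n|=M\exp\{-\mathcal E_*/4+o(d^2)\}.
$$
*Moreover, w.h.p. the template in Theorem 1 can be chosen so that $A$ has $o(d^2)$ defects and $\mathcal E(\tau)=\mathcal E_*+o(d^2)$.*

To make this criterion explicit, sort the nodes by increasing $d_i$, and cut the list into $K$ consecutive classes of volume $1/K+O(1/n)$. Let $\rho_n=u_K/u_1$ for this sorted partition. It compares the degree-weighted mean degrees of the top and bottom classes, so $\rho_n\le W+o(1)$. Define
$$
\rho_*=\frac{1+\lambda+\sqrt{2\lambda}}{1+\lambda-\sqrt{2\lambda}}\quad\text{if }\lambda<1,\qquad
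\rho_*=\big(\sqrt r+\sqrt{1+r}\big)^2\quad\text{if }\lambda\ge1 .
$$

**Theorem 3.** *Let $\sqrt{n\log n}\prec d\prec n$.*

*(i) If $\limsup\rho_n<\rho_*$, then w.h.p. the template in Theorem 2 has $\pi=\mathrm{id}$. Thus deleting $o(d^2)$ edges makes $A$ globally balanced with $K$ communities, and $A$ is within $o(nd)$ of the SBBM (1) in cut norm. Every partition with $o(nd)$ frustrated edges agrees with these communities on all but $o(n^2)$ pairs.*

*(ii) Suppose that $\lambda<1$ or $r\ge1$. If $\liminf\rho_n>\rho_*$, then w.h.p. $\pi\neq\mathrm{id}$, and every partition, into any number of parts, has at least $cnd$ frustrated edges.*

Part (i) covers equal degrees for every admissible $\lambda$. When $\lambda<\lambda_2$ it gives two camps, so forbidding triad B alone produces the structure of strong balance. In part (ii), two classes are joined by many edges of both signs and have almost no internal edges.

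## 4 Numerical examples

The first transitions in $K$ occur at $\lambda_2\approx1.409$, $\lambda_3\approx2.442$ and $\lambda_4\approx3.458$. Table 1 evaluates the formulas at some values of $\lambda$ to which both parts of Theorem 3 apply.

**Table 1.** Number of communities and critical heterogeneity.

| $\lambda$ | 0.25 | 0.5 | 1 | 1.25 | 2 | 3 |
|---|---|---|---|---|---|---|
| $K$ | 2 | 2 | 2 | 2 | 3 | 4 |
| $\rho_*$ | 3.60 | 5.00 | 5.83 | 6.85 | 5.83 | 5.83 |

**Example 1.** Let every node have twice as many friends as enemies. Suppose that $d_i\in\{d,Wd\}$, with each value holding half of the volume. For $W=4$, the network typically consists of two hostile camps. For $W=6$, almost every edge of either sign joins a node of high degree to a node of low degree.

We do not prove that the remaining $o(d^2)$ defects disappear. Ratios $\lambda$ that vary between nodes, and soft penalties on triad B, are also outside our results.

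## Appendix: Proofs

Throughout, $p=d/n$, $\alpha=1/(2\lambda)$ and $\Lambda=e^{-\psi(K)/\lambda}=(1-1/K)K^{-2\alpha}$. The set of signed pairs allowed by $\tau$ is denoted by $G_\tau$.

### A.1 Preliminaries

We bound counts by product weights, as in maximum-entropy enumeration [Barvinok and Hartigan, 2013]. Given $s_1,\dots,s_n\in[1/n,2]$, put
$$
b_i=\frac{d_i}{\sqrt{Vs_i}},\qquad g_i=d_is_i^\alpha\sqrt{\frac{\lambda}{\Lambda V}},\qquad w(ij,+)=b_ib_j,\qquad w(ij,-)=g_ig_j. \tag{2}
$$
For a set $D$ of signed pairs, let $w(D)$ be the product of their weights. Since $b_ig_i^\lambda$ does not depend on $s_i$, every $\mathcal H\subseteq\mathcal G_n$ satisfies
$$
|\mathcal H|=M\,e^{-(1+\lambda)V/2+O(n\log n)}\sum_{A\in\mathcal H}w(A). \tag{3}
$$
If the weights of the elements of $U$ sum to at most $y$, then $\sum_{D\subseteq U}\theta^{|D|}w(D)\le e^{\theta y}$. Hence
$$
\sum_{D\subseteq U,\ |D|\ge j}w(D)\le\theta^{-j}e^{\theta y}\quad(\theta\ge1),\qquad
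\sum_{D\subseteq U,\ |D|\le j}w(D)\le(ey/j)^j\quad(0<j\le y). \tag{4}
$$

Next, let $z_{ij}$ indicate that $i$ and $j$ lie in the same part of some partition. Giving the parts independent random signs writes $(z_{ij})$ as an average of matrices $\xi\xi^\top$ with $\xi\in\{\pm1\}^n$. The number of frustrated edges is therefore
$$
\frac12\sum_{i,j}\{q_{ij}^+(1-z_{ij})+q_{ij}^-z_{ij}\}+O(\|A-q\|_\square). \tag{5}
$$

Call a template nearly even if all its classes have volume $1/K+o(1)$. From each class remove nodes until its volume is at most $1/K$, and return them one at a time to a class of least volume. This moves $o(n)$ nodes and gives an even template. Thus
$$
\mathcal E(\tau)\ge\mathcal E_*-o(d^2)\quad\text{for nearly even }\tau. \tag{6}
$$

### A.2 An extremal inequality

**Lemma 1.** *Let $\nu,s$ be nonnegative vectors of the same finite length, with $\sum\nu_k=1$ and $\sum s_k\le1$. Then $\sum_{k\ne l}\nu_k\nu_l(s_ks_l)^\alpha\le\Lambda$. Along any sequence of such vectors for which the left side tends to $\Lambda$, we have $\sum_k\nu_k|s_k-1/K|\to0$.*

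*Proof.* Consider $F(t)=\sum_{k\ne l}(t_kt_l)^{1+\alpha}$ on nonincreasing nonnegative sequences with sum at most one. This set is compact under coordinatewise convergence, and $F$ is continuous because $t_k\le1/k$. Let $t$ be a maximizer. Its sum is one.

Put $Q=\sum t_k^{1+\alpha}$ and $f(x)=Qx^\alpha-x^{1+2\alpha}$, so that $\partial F/\partial t_k=2(1+\alpha)f(t_k)$. Moving mass between two entries shows that $f$ is constant on the positive entries of $t$. Since $f'$ is first positive and then negative, these entries take at most two values.

Suppose they take two values $x<y$. Then $f'(x)>0$. If $x$ occurs twice, replace two copies by $x\pm\epsilon$. At $\epsilon=0$, the first derivative of $F$ vanishes and the second is $4(1+\alpha)f'(x)>0$, a contradiction.

Hence $t=t(x/y)$, where $t(z)=(1,\dots,1,z)/(k+z)$ has $k\ge1$ leading entries. The derivative of $F(t(z))$ has the sign of $kz^\alpha-z^{1+\alpha}-(k-1)$. This function strictly increases and then strictly decreases on $(0,\infty)$, and it vanishes at $x/y$ and at $1$. It is therefore positive between them, so $F(t(1))>F(t)$, again a contradiction.

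Thus $t$ is uniform on some number $k\ge2$ of entries, and $F(t)=e^{-\psi(k)/\lambda}$. The maximum is $\Lambda$, attained only at $k=K$.

Now take $t=(\nu+\alpha s)/(1+\alpha)$, reordered to be nonincreasing. The weighted AM–GM inequality gives $\nu_ks_k^\alpha\le t_k^{1+\alpha}$, with equality only if $\nu_k=s_k$. This proves the bound. If the left side tends to $\Lambda$, then $t$ converges to the unique maximizer, and AM–GM is asymptotically tight for each $k\le K$. Hence $\nu_k,s_k\to1/K$ for $k\le K$, which proves the last claim. ∎

In the next lemma a pair may carry both signs. The first step is a randomized form of the symmetrization of Motzkin and Straus [1965].

**Lemma 2.** *Let $G$ be a set of signed pairs with no triad B, with positive part $G^+$ and negative part $G^-$. Let $N(i)$ be the neighborhood of $i$ in $G^+$, and $s_i=\mu(N(i))$. Then*
$$
\Phi(G):=\sum_{(i,j):\,ij\in G^-}\mu_i\mu_j(s_is_j)^\alpha\le\Lambda .
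$$
*If $\Phi(G)=\Lambda-o(1)$, then $|G\setminus G_\tau|=o(n^2)$ for some nearly even template $\tau$.*

*Proof.* Keep the $s_i$ fixed, and regard $\Phi$ as a quadratic form in a probability vector $\nu$, starting at $\nu=\mu$. Suppose the support of $\nu$ contains distinct $i,j$ with $ij\notin G^-$. Move their combined mass to $i$ with probability $\nu_i/(\nu_i+\nu_j)$, and otherwise to $j$. The form is affine along this move, so both $\nu$ and $\Phi(\nu)$ keep their expectations.

Repeating this ends at a random $\nu^*$ supported on a clique of $G^-$. The sets $N(i)$ are disjoint on such a clique, so their volumes sum to at most one. Lemma 1 gives $\Phi(G)=\mathbb E\Phi(\nu^*)\le\Lambda$.

Now suppose that $\Phi(G)\to\Lambda$. Then $\Phi(\nu^*)\to\Lambda$ in probability, and Lemma 1 gives
$$
\sum_i\mu_i|s_i-1/K|=\mathbb E\sum_i\nu^*_i|s_i-1/K|\to0 .
$$
Let $I,J$ be independent with law $\mu$, and put $H(i)=\{j:ij\notin G^-\}$. It follows that $\mathbb P(J\in H(I))\to1-\Lambda K^{2\alpha}=1/K$. Also $\mathbb E\mu(N(I)\cap N(J))=\mathbb Es_I^2\to K^{-2}$, and this intersection is empty unless $J\in H(I)$. Therefore
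$$
\mathbb E\big[\mu(N(I)\triangle N(J))\,\mathbf 1\{J\in H(I)\}\big]\to 2K^{-2}-2K^{-2}=0 .
$$

Thus all nodes $i$ outside a set of volume $o(1)$ satisfy $s_i=1/K+o(1)$ and $\sum_{j\in H(i)}\mu_j\,\mu(N(i)\triangle N(j))=o(1)$. Call these nodes typical. For typical $i$,
$$
s_i\,\mu(H(i))+o(1)=\sum_j\mu_j\,\mu(N(i)\cap N(j))=\sum_{z\in N(i)}\mu_zs_z=s_i/K+o(1),
$$
so $\mu(H(i))=1/K+o(1)$.

We can therefore choose typical $i_1,\dots,i_K$ with $i_k\notin\bigcup_{l<k}H(i_l)$. They form a clique of $G^-$, so the sets $T_k=N(i_k)$ are disjoint. Apart from volume $o(1)$, every $j\in H(i_k)$ has $\mu(N(j)\triangle T_k)=o(1)$. The sets $H(i_k)$ are thus almost disjoint, and they differ by volume $o(1)$ from the classes $C_k$ of a partition.

Up to $(\mu\times\mu)$-measure $o(1)$, the graph $G^+$ equals $\bigcup_kC_k\times T_k$. By symmetry it also equals $\bigcup_lT_l\times C_l$. Choose $\pi(k)$ with $\mu(C_k\cap T_{\pi(k)})\ge K^{-2}-o(1)$. Comparing the two descriptions over this intersection gives $\mu(T_k\triangle C_{\pi(k)})=o(1)$. The same relation for $\pi(k)$ shows that $C_{\pi(\pi(k))}$ meets $C_k$, so $\pi^2=\mathrm{id}$.

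Finally, almost all pairs within a class have a common positive neighbor, and so are not in $G^-$. Since $\mu_i\ge1/(Wn)$, the lemma follows. ∎

For a nearly even $\tau$, the *template weights* are (2) with $s_i=\mu(C_{\sigma(i)})$. They lie in $[cp,Cp]$, and on $G_\tau$ they equal $(1+o(1))q_\tau$. By Cauchy–Schwarz and Lemma 1, their sum over $G_\tau$ is at most
$$
\frac V2\sum_k\sqrt{\mu(C_k)\mu(C_{\pi(k)})}+\frac{\lambda V}{2\Lambda}\sum_{k\ne l}\{\mu(C_k)\mu(C_l)\}^{1+\alpha}\le\frac{(1+\lambda)V}2 .
$$
Let $\mathbb P_\tau(A_0)=w(A_0)/Z_\tau$ be the resulting law on signed networks $A_0\subseteq G_\tau$. It has independent pairs. Using $\log(1+x)\le x-x^2/2+x^3/3$ and $n^2p^3=o(d^2)$, we get
$$
\log Z_\tau\le(1+\lambda)V/2-\mathcal E(\tau)/4+o(d^2). \tag{7}
$$
For fixed $\xi>0$, Bernstein's inequality and a union bound over the $4^n$ pairs of sets give
$$
\mathbb P_\tau(\|A_0-q_\tau\|_\square>\xi nd)\le e^{-c_\xi nd}. \tag{8}
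$$

### A.3 A lower bound

The next proof uses switchings in the manner of McKay [1985], with successive conditioning as in Lu and Székely [2007].

**Lemma 3.** *We have $|\mathcal F_n|\ge M\exp\{-\mathcal E_*/4-o(d^2)-O(n\log n)\}$ and $|\mathcal G_n|=M_0e^{o(V)}$.*

*Proof.* Take an even template attaining $\mathcal E_*$. Let $N^+$ be an even integer within one of $V/K$, and $N^-$ an integer within one of $rV/K$. Give each class $N^+$ positive half-edges, and $N^-$ negative half-edges directed to each other class.

Distribute each of these sets among the nodes of the class in proportion to $d_i$. By integrality of network flows, we can round so that the totals are preserved, while each share and each node's number of negative half-edges changes by less than one. Before rounding, node $i$ has $d_i+o(1)$ positive and $\lambda d_i+o(1)$ negative half-edges. The degree constraints therefore hold.

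Match the half-edges uniformly and independently in blocks. There is one positive block for each orbit of $\pi$, and one negative block for each pair of classes. A block has either one side or two sides of $N\in\{N^+,N^-\}$ half-edges, and so has $(N-1)!!$ or $N!$ matchings. If node $i$ has $m_i$ half-edges in the block, this number divided by $\prod_im_i!$ equals
$$
\exp\Big\{\tfrac12\sum_im_i-\sum_im_i\log(m_i/\sqrt N)+O(n\log n)\Big\}
$$
by Stirling's formula. The product over blocks is $Me^{O(n\log n)}$. It remains to bound the probability that the union of the matchings has no loops and no parallel edges.

List the bad events, each specifying one matching edge that forms a loop or two matching edges that are parallel. List the loops first. Consider a configuration in which a bad event $E$ occurs and no earlier one does. For a matching edge $xx'$ specified by $E$, choose a half-edge $y$ of the same block on the side of $x'$, with partner $y'$. Replace $xx',yy'$ by $xy,x'y'$. Require that the nodes of $y,y'$ be neither equal nor adjacent to those of $x,x'$. This leaves $N-O(d^2)=N(1-O(p))$ choices.

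Do this for each edge specified by $E$. No earlier bad event is created, and the result determines both the original configuration and the choices. Hence the probability of $E$, given that no earlier event occurs, is at most $(1+O(p))\prod N^{-1}$, with one factor for each specified edge.

These bounds sum to $O(d)$ over loops. Over parallel edges they sum to at most
$$
(1+o(1))\,\tfrac12\sum_{i<j}(q_{ij}^++q_{ij}^-)^2\le\mathcal E_*/4+o(d^2).
$$
The chain rule proves the first claim.

The same argument with one positive and one negative block on all of $[n]$ gives $|\mathcal G_n|\ge M_0e^{-O(d^2+n\log n)}$. Conversely, use the weights $b_i=d_i/\sqrt V$ and $g_i=d_i\sqrt{\lambda/V}$, whose sum over all signed pairs is at most $(1+\lambda)V/2$. Let $\mathbb P_0$ be the associated law with independent pairs. As in (3),
$$
|\mathcal H|\le M_0e^{O(n\log n)}\,\mathbb P_0(\mathcal H)\quad\text{for }\mathcal H\subseteq\mathcal G_n, \tag{9}
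$$
which completes the proof. ∎

### A.4 Proof of Proposition 1

Let $N_t$ count the members of $\mathcal G_n$ in which exactly $t$ edges lie in triangles, of any signs. Choose such an edge $uv$. Choose an edge $xy$ of the same sign whose ends are at distance at least three from both $u$ and $v$. There are at least $ctnd$ choices, since only $O(d^3)=o(nd)$ edges are excluded.

Replacing $uv,xy$ by $ux,vy$ preserves the signed degrees, creates no triangle, and lowers $t$. Each resulting network arises in at most $Cnd^4$ ways, because $u$ and $v$ still have a common neighbor. Thus $tN_t\le Cd^3\sum_{s<t}N_s$, and
$$
|\mathcal G_n|\le N_0\prod_{1\le t\le Cnd}(1+Cd^3/t)\le|\mathcal F_n|\,e^{o(nd)}.
$$
By Lemma 3, $|\mathcal F_n|\ge M_0e^{-o(V)}$. The cut-norm claim follows from (9) and the analogue of (8) for $\mathbb P_0$. The last claim follows from (5), since $\min(q^+_{ij},q^-_{ij})\ge cp$. ∎

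### A.5 Proof of Theorem 1

We use the container theorem [Balogh et al., 2015, Theorem 2.2; see also Saxton and Thomason, 2015] in the following form. Suppose a 3-uniform hypergraph has $v$ vertices and $m$ edges, and each $\ell$-set lies in at most $C\theta^{\ell-1}m/v$ edges for $\ell=1,2,3$, where $0<\theta<1$. For each $\delta>0$ there is $L=L(C,\delta)$ with this property: every independent set $I$ has a subset $S$ of size at most $L\theta v$ such that $I\setminus S$ lies in a set that depends only on $S$ and spans fewer than $\delta m$ edges.

Apply this to the hypergraph of triads B on the $n(n-1)$ signed pairs. It has $3\binom n3$ edges, maximum degree at most $2n$ and codegrees at most one, so $\theta=n^{-1/2}$ is admissible.

For each container, form a tripartite graph on three copies of $[n]$. Put its positive pairs between the first copy and each other copy, and its negative pairs between the last two. The triangles correspond to triads B. By the triangle removal lemma [Ruzsa and Szemerédi, 1978], at most $\epsilon^2n^2$ deletions destroy all of them if $\delta$ is small enough in terms of $\epsilon$.

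Let $\epsilon\to0$ sufficiently slowly. Since $n^{3/2}\prec nd$, every $A\in\mathcal F_n$ then has a subset $S$ with
$$
|S|\le\epsilon nd,\qquad A\subseteq S\cup G\cup U,\qquad |U|\le\epsilon^2n^2,
$$
where $G$ and $U$ depend only on $S$, and $G$ has no triad B.

Fix $S$, and use (2) with $s_i=\mu(N(i))+\epsilon$, where $N(i)$ is the neighborhood in $G^+$. All weights are at most $Cp/\epsilon$, so their sum over $U$ is $o(V)$. Since $(s_is_j)^{-1/2}\le(s_i^{-1}+s_j^{-1})/2$, their sum over $G^+$ is at most $V/2$. Their sum over $G^-$ is $\lambda V\{\Phi(G)+o(1)\}/(2\Lambda)$. By (3), the number of networks assigned to $S$ is at most
$$
M\,(Cp/\epsilon)^{|S|}\exp\Big\{-\frac{\lambda V}{2}\Big(1-\frac{\Phi(G)}\Lambda\Big)+o(V)\Big\}.
$$
By (4), $\sum_S(Cp/\epsilon)^{|S|}\le(eC/\epsilon^2)^{\epsilon nd}=e^{o(V)}$. Lemmas 2 and 3 now give $|\mathcal F_n|=Me^{o(V)}$, and hence the first claim. They also show that w.h.p. $\Phi(G)=\Lambda-o(1)$.

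For each such $S$, Lemma 2 gives a nearly even $\tau$ for which $U'=(G\cup U)\setminus G_\tau$ has $o(n^2)$ elements. Write $A$ as a disjoint union $S\cup A_0\cup A_1$ with $A_0\subseteq G_\tau$ and $A_1\subseteq U'$. Use the template weights, which sum to $o(V)$ over $U'$.

Fix $\xi>0$. By (3), (4) with $\theta=e$, (7) and (8), at most $M(Cp)^{|S|}e^{-c_\xi nd+o(V)}$ of these networks have $|A_1|>\xi nd$ or $\|A_0-q_\tau\|_\square>\xi nd$. The sum over $S$ is $o(|\mathcal F_n|)$. Letting $\xi\to0$ slowly finishes the proof. ∎

### A.6 Proof of Theorem 2

We treat nodes with few and many defects separately, following Osthus et al. [2003] and Balogh et al. [2016]. Fix a small constant $\eta>0$, and put $h=\lceil\eta d\rceil$.

Start from the template of Theorem 1. Move a node to another class whenever this lowers the number of defects by at least $h$. The process stops after $o(n)$ moves, so the conclusions of Theorem 1 still hold. Call $(A,\tau)$ *settled* if these conclusions hold and no such move remains. Write $\mathrm{def}_\tau(A)$ for the number of defects.

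**Lemma 4.** *For each nearly even $\tau$, with the template weights,*
$$
\sum_{A:\ (A,\tau)\text{ settled}}w(A)\,e^{\mathrm{def}_\tau(A)}\le2^{n+2}Z_\tau .
$$

*Proof.* Let $w'$ multiply the weight of each signed pair outside $G_\tau$ by $e$, so that still $w'\le Cp$. Call a node *heavy* if

- (a) it has at least $2h$ positive neighbors in each of two different classes, or
- (b) for some $k$, it has at least $2h$ positive neighbors in $C_k$ and at least $2h$ negative neighbors in $C_{\pi(k)}$.

A heavy node meets at least $2h$ defects, whichever class it lies in. Hence the set $X$ of heavy nodes has size $m=o(n)$.

For small $\eta$, any other node has at least $2h$ positive neighbors in exactly one class $C_k$. Placing it in $C_{\pi(k)}$ would leave it with fewer than $2Kh$ defects. Since $(A,\tau)$ is settled, it meets fewer than $(2K+1)h$ defects.

Fix $X$, in at most $2^n$ ways. Split $A$ into the set $Y$ of edges meeting $X$, the set $D$ of remaining defects, and the rest $A_0\subseteq G_\tau$. Below we define events $E_1(D)$ and $E_2(Y)$ that $A_0$ must satisfy. By Cauchy–Schwarz, the contribution of $X$ is at most $Z_\tau\Sigma_1\Sigma_2$, where
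$$
\Sigma_1=\sum_Dw'(D)\,\mathbb P_\tau(E_1(D))^{1/2},\qquad \Sigma_2=\sum_Yw'(Y)\,\mathbb P_\tau(E_2(Y))^{1/2}.
$$
We show that both sums are at most 2.

*The sum $\Sigma_1$.* Choose a maximal $D'\subseteq D$ with maximum degree at most $\lceil1/p\rceil$. Orient each edge $xy\in D'$, and take any $z\in C_{\pi(\sigma(x))}\setminus(X\cup\{x,y\})$. Consider the event that $xz$ is positive and $yz$ has the sign opposite to that of $xy$. Both signed pairs are allowed, because $xy$ is a defect. Together with $xy$ they form a triad B. Let $E_1(D)$ say that none of these events occurs.

Suen's inequality [Janson, 1998, Theorem 3] states that, for events with a dependency graph, the probability that none occurs is at most
$$
\exp\Big\{-\min\Big(\frac{m_1^2}{8m_2},\ \frac{m_1}{6m_3},\ \frac{m_1}2\Big)\Big\}.
$$
Here $m_1$ is the sum of their probabilities, $m_2$ is the sum of joint probabilities over adjacent pairs, and $m_3$ is the largest sum of probabilities over the neighbors of one event.

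Our events have probability of order $p^2$, and their number is of order $n|D'|$. Each shares a node pair with at most $4\lceil1/p\rceil$ others. Two distinct events involve at least three node pairs. Thus $m_1\ge cpd|D'|$, $m_2\le Cm_1$ and $m_3\le Cp$. It follows that
$$
\mathbb P_\tau(E_1(D))\le e^{-c_1pd|D'|},
$$
where $c_1>0$ does not depend on $\eta$.

By maximality, every edge of $D\setminus D'$ meets one of the at most $2p|D'|$ nodes of full degree in $D'$. By (4), the possible defect sets at one such node have total weight at most $\{Cd/((2K+1)h)\}^{(2K+1)h}$. This is at most $e^{c_1d/8}$ if $\eta$ is small enough. Since $\log n\prec pd$,
$$
\Sigma_1\le\sum_{D'}e^{-c_1pd|D'|/4}\le\big(1+e^{-c_1pd/4}\big)^{n^2}\le2 .
$$

*The sum $\Sigma_2$.* If $m=0$, take $E_2$ to be the sure event. Otherwise put $\delta=\sqrt{m/n}=o(1)$. Call $x\in X$ *inner* if it has at least $h$ neighbors in $X$. The *row* of $x$ is its set of edges to $[n]\setminus X$.

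If $x$ is not inner, its row contains two disjoint sets $S_x,T_x$ of $h$ neighbors each, of the kind in (a) or (b). Choose them by a fixed rule. Let $R_x$ consist of the $h^2$ pairs between them, signed negatively in case (a) and positively in case (b). Each is allowed, and each would form a triad B with $x$. Let $E_2(Y)$ say that $A_0$ avoids $R=\bigcup_xR_x$. Then $\mathbb P_\tau(E_2(Y))^{1/2}\le e^{-cp|R|}$.

All sets $Y$ together have weight at most $e^{Cmd}=e^{C\delta^2nd}$. Those with $|R|>\delta n^2$ therefore contribute at most $e^{(C\delta^2-c\delta)nd}\le1$.

For the other sets $Y$, fix the edges inside $X$, and choose the rows of the non-inner nodes in order. Let $R'$ be the union of the sets chosen before $R_x$, so that $|R'|\le\delta n^2$. We claim that, uniformly in $R'$,
$$
\sum_{\text{rows of }x}w'(\text{row})\,e^{-cp|R_x\setminus R'|}\le e^{-\omega_nd}\quad\text{for some }\omega_n\to\infty. \tag{10}
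$$

Rows with $|R_x\setminus R'|\ge h^2/2$ contribute at most $e^{Cd-cph^2/2}$, which suffices because $pd\to\infty$.

For any other row, at least $h/3$ nodes of $S_x$ each have at least $h/4$ neighbors in $T_x$ in the graph $R'$. At most $2\sqrt\delta\,n$ nodes have more than $\sqrt\delta\,n$ neighbors in $R'$. Either all those nodes of $S_x$ are among them, or $T_x$ has at least $h/4$ nodes in an $R'$-neighborhood of size at most $\sqrt\delta\,n$. In both cases the row has at least $h/4$ ends in one of at most $n+1$ sets, determined by $R'$, each of size at most $2\sqrt\delta\,n$. By (4) with $\theta=\delta^{-1/2}$, these rows contribute at most $(n+1)\delta^{h/8}e^{Cd}$. This proves (10).

If there are $j$ inner nodes, then $X$ spans at least $jh/2$ edges. The weights of the signed pairs inside $X$ sum to at most $Cpm^2=C\delta^2md$. By (4) with $\theta=\delta^{-2}$, these configurations have total weight at most $\delta^{jh}e^{Cmd}$. The rows of the inner nodes contribute at most $e^{Cjd}$. Hence, for large $n$,
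$$
\Sigma_2\le1+\sum_{j=0}^me^{Cmd}\,\delta^{jh}\,e^{-\omega_n(m-j)d}\le2 . \qquad∎
$$

There are $e^{O(n)}$ templates, and $n\log n=o(d^2)$. Thus Lemma 4, (3) and (7) give
$$
\sum_{(A,\tau)\text{ settled}}\exp\{\mathrm{def}_\tau(A)+\mathcal E(\tau)/4\}\le Me^{o(d^2)}. \tag{11}
$$
Almost every member of $\mathcal F_n$ belongs to a settled pair. By (6), it follows that $|\mathcal F_n|\le Me^{-\mathcal E_*/4+o(d^2)}$, and Lemma 3 gives the reverse bound.

Dividing (11) by $|\mathcal F_n|$ and applying Markov's inequality shows that w.h.p.
$$
\mathrm{def}_\tau(A)+\{\mathcal E(\tau)-\mathcal E_*\}/4\le o(d^2).
$$
Together with (6), this proves Theorem 2. ∎

### A.7 Proof of Theorem 3

By Theorem 2 and (6), w.h.p. $\tau$ minimizes $\mathcal E$ among nearly even templates up to $o(d^2)$. The total $u=\sum_ku_k$ is the same for all partitions.

Write $u_k^\circ$ for the values of the sorted partition. Since $u_k=K\sum_{i\in C_k}\mu_id_i$, the sum of any $j$ of the $u_k$ is at most the sum of the last $j$ of the $u_k^\circ$, plus $o(d)$. This majorization gives
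$$
u_k/u_l\le\rho_n+o(1),\qquad \sum_ku_k^2\le\sum_k(u_k^\circ)^2+o(d^2). \tag{12}
$$

Suppose first that $\lambda\ge1$. If $\pi$ exchanges $k$ and $l$, then making both fixed points changes $\mathcal E$ by
$$
u_k^2+u_l^2-2(1+2r)u_ku_l=(u_k-\rho_*u_l)(u_k-u_l/\rho_*). \tag{13}
$$
If $\limsup\rho_n<\rho_*$, this is at most $-cd^2$ by (12). Hence $\pi=\mathrm{id}$.

For $\pi=\mathrm{id}$ we have $\mathcal E=r^2u^2-(r^2-1)\sum_ku_k^2$. When $r\ge1$, the sorted partition minimizes this up to $o(d^2)$, by (12). If also $\liminf\rho_n>\rho_*$, then letting $\pi$ exchange its first and last classes lowers $\mathcal E$ by at least $cd^2$, by (13). Hence $\pi\ne\mathrm{id}$.

Now let $\lambda<1$, so that $K=2$ and $r=\lambda$. For $\pi=\mathrm{id}$,
$$
\mathcal E=u^2-2(1-\lambda^2)u_1u_2\ge(1+\lambda^2)u^2/2 .
$$
A uniformly random partition is w.h.p. nearly even and attains this bound up to $o(d^2)$. For $\pi\ne\mathrm{id}$ we have $\mathcal E=2(1+\lambda)^2u_1u_2$. By (12), its minimum is $2(1+\lambda)^2u^2\rho_n/(1+\rho_n)^2+o(d^2)$. The first minimum has the smaller leading term exactly when
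$$
\Big(\frac{\rho_n-1}{\rho_n+1}\Big)^2<\frac{2\lambda}{(1+\lambda)^2},
$$
that is, when $\rho_n<\rho_*$. Under either hypothesis of the theorem the gap is at least $cd^2$, which determines $\pi$.

The remaining claims follow from (5). If $\pi=\mathrm{id}$, each pair on which a partition disagrees with $\sigma$ contributes at least $cp$ to the sum. If $\pi$ exchanges $k$ and $l$, then $\min(q_{ij}^+,q_{ij}^-)\ge cp$ on $C_k\times C_l$, so every partition has at least $cnd$ frustrated edges. ∎
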